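\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bm}{\boldsymbol}
\newcommand{\X}{\bm X}
\newcommand{\U}{\bm U}
\newcommand{\R}{\bm R}
\newcommand{\bL}{\bm L}
\newcommand{\V}{\bm V}
\newcommand{\D}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf A Short Derivation of the Estimating Equations for a Semiparametric Model of Effect Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in the study of effect modification is which estimating equations are valid when only the treatment contrasts are modeled. For multiple index models with any number of treatments, Liang and Yu answered it by finding the orthogonal complement of the nuisance tangent space. We give a simpler proof of their theorem. The coefficient of an estimating function is written down as one conditional expectation, and a single test function, built from a sign, verifies it. The proof needs no projection, conditional variance or approximation argument. The projection formula and the efficient score follow in a few lines. The same proof applies to the scores of actual submodels, and in this form it also covers discrete outcomes.
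\end{abstract}

\section{Introduction}

Treatments often work better for some subjects than for others. To choose among them, one needs the differences between mean outcomes as functions of the covariates, and the rest of the outcome distribution is a nuisance. \citet{LY} therefore placed a multiple index model on these differences alone. Their main theorem, Theorem 3.1, identifies the orthogonal complement of the nuisance tangent space, which is the class of valid estimating functions. Their efficient score and their estimators are developed from it.

Calculations of this type are classical for the restricted moment model \citep[Chapter 4]{Tsiatis}. They have also been made for structural nested mean models \citep{Robins} and for dimension reduction of a conditional mean \citep{MaZhu,LLY}. The closest work is that of \citet{MoLiu}, who considered parametric contrasts with several treatments. Their Lemma 1 and the discussion after it express the nuisance tangent space as the kernel of a conditional moment operator, a description that we use too. Their Lemma 4 gives the complement of this kernel together with the projection onto it, in terms of an inverse conditional covariance matrix. To reach the index model from there, one must still intersect with the complement of the tangent space of the link function, and check that the coefficients can be averaged given the indices. \citet[Theorem 2]{Li} offers another route. It reduces any restriction on the outcome mean to finding a tangent space of mean functions and then its complement.

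A further step is needed to connect such calculations with the model, because the proposed tangent space must be shown to be generated by submodels. Usually this is done for bounded scores, which must then be proved dense among all functions obeying the constraints. \citet{CKB} recently carried out these steps for the partially linear model.

In this article we prove the theorem of Liang and Yu by a more direct argument, with the following simplifications. First, the coefficient of an estimating function is obtained by pairing it with the location score, instead of regressing it on the residual. No covariance matrix is inverted. The coefficient is automatically integrable, and its centering given the indices is just orthogonality to the scores of the link function. Second, one test function shows that nothing is left over, so that no intermediate complement or projection is computed. Third, the test functions are scores of explicit submodels. Hence no density argument is needed even if one starts from the model itself.

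The theorem and the formulas in Section~\ref{s:tangent} are due to \citet{LY}, and the devices that we combine are familiar. Correcting a variation so that it obeys a constraint is the usual proof of the Lagrange multiplier rule, and testing a function against its sign is the usual way to recover its $L^1$ norm. Linear tilts and location shifts are standard submodels \citep[Chapters 7 and 25]{vdV}. No result of the works discussed above is assumed in our proofs.

\section{The multiple index model for contrast functions}

Let $\X$ be a $p$-vector of covariates, $T\in\{1,\dots,K\}$ a treatment and $Y$ an outcome, with joint law $P$. Write $\pi_t(\X)=P(T=t|\X)$ and $\mu(\X,T)=E(Y|\X,T)$. Let $\bm\Omega$ be a $(K-1)\times K$ matrix of full row rank whose rows sum to zero, with columns $\bm\Omega_{\cdot t}$. Thus the kernel of $\bm\Omega$ consists of the constant vectors. The model is
\begin{equation}\label{eq:model}
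\sum_{t=1}^K\bm\Omega_{\cdot t}\,\mu(\X,t)=\bm g(\U),\qquad \U=\bm B_0^\top\X,
\end{equation}
where the $p\times d$ matrix $\bm B_0$ is of interest and $\bm g$ is unknown. Put
\[
\bm w_T=\frac{\bm\Omega_{\cdot T}}{\pi_T(\X)},\qquad
\bm z_T=(\bm\Omega\bm\Omega^\top)^{-1}\bm\Omega_{\cdot T},\qquad
\epsilon=Y-\bm z_T^\top\bm g(\U).
\]
Since $\sum_t\bm\Omega_{\cdot t}\bm z_t^\top=\bm I$, Model \eqref{eq:model} says that $\sum_t\bm\Omega_{\cdot t}E(\epsilon|\X,T=t)=\bm 0$, that is, $E(\epsilon|\X,T)=E(\epsilon|\X)$. The regression residual is therefore
\[
e\equiv Y-\mu(\X,T)=\epsilon-E(\epsilon|\X).
\]

Throughout, relations between random variables hold almost surely. A conditional expectation is an integral against the conditional distribution. It exists when this integral converges absolutely, and its existence is part of any condition in which it appears.

\section{Tangent spaces and efficient scores}\label{s:tangent}

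Let $\cH$ be the Hilbert space of square integrable functions of $(\X,T,Y)$ with mean zero. The likelihood is $p_{\X}(\X)\pi_T(\X)p_\epsilon(\epsilon,\X,T)$, where $p_\epsilon$ is the conditional density of $\epsilon$. Denote the location score by $\lambda=-p_\epsilon'/p_\epsilon$, the derivative being in the first argument. \citet{LY} work with $\Lambda=\Lambda_{\X}+\Lambda_\pi+\Lambda_\epsilon+\Lambda_{\bm g}$, where
\begin{align*}
\Lambda_{\X}&=\{s(\X)\in\cH\},\\
\Lambda_\pi&=\{s(\X,T)\in\cH: E(s|\X)=0\},\\
\Lambda_\epsilon&=\{s\in\cH: E(s|\X,T)=0,\ E(s\epsilon|\X,T)=E(s\epsilon|\X)\},\\
\Lambda_{\bm g}&=\{\lambda\,\bm z_T^\top\bm h(\U)\in\cH:\ \bm h:\mathbb R^d\to\mathbb R^{K-1}\}.
\end{align*}
We use the following conditions.
\begin{enumerate}
\item[(C.1)] $\pi_t(\X)>0$ for every $t$, and $E(|Y|\,|\X,T)<\infty$.
\item[(C.2)] $p_\epsilon$ is a Lebesgue density, locally absolutely continuous in its first argument, with $E(\lambda^2)<\infty$ and $E(|\lambda e|\,|\X,T)<\infty$.
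\item[(C.3)] $E(e^2|\X,T)<\infty$.
\end{enumerate}
These spell out what the formulas of \citet{LY} presuppose. Condition (C.1) makes $\bm w_T$ and the contrasts well defined. The smoothness in (C.2) defines $\lambda$, and $E(\lambda^2)<\infty$ says that the scores $\lambda\bm z_T^\top\bm h$ with constant $\bm h$ are square integrable. Condition (C.3) makes the matrix $\V$ below well defined and implies the last part of (C.2). We need it only for the projection. Neither the propensity scores nor the variances have to be bounded away from zero.

\begin{theorem}\label{thm:main}
Under Conditions (C.1) and (C.2), $\Lambda^\perp$ is the class $\cN$ of all square integrable functions of the form
\[
\bm w_T^\top\{\epsilon-E(\epsilon|\X)\}\big[\bm\alpha(\X)-E\{\bm\alpha(\X)|\bm B_0^\top\X\}\big],
\]
where $\bm\alpha$ takes values in $\mathbb R^{K-1}$. For a given $f\in\Lambda^\perp$, one may take $\bm\alpha(\X)=E(f\lambda\bm z_T|\X)$.
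\end{theorem}

All proofs are given in full in the Supplemental Materials at the end of this article. They use two random vectors and one linear operator,
\begin{equation}\label{eq:RLD}
\R=e\,\bm w_T,\qquad \bL=\lambda\,\bm z_T,\qquad \D s=E(\R s|\X).
\end{equation}
Here $\D s$ is the rate at which a score $s$ changes the contrasts, and subtracting $(\D s)^\top\bL$ cancels that change. A function $f\in\Lambda^\perp$ is orthogonal to such corrected scores. Choosing $s$ to have the sign of $f-\bm\alpha^\top\R$ then forces this difference to vanish.

The next two results are Theorem 3.2 and Corollary 3.1 of \citet{LY}.

\begin{theorem}\label{thm:proj}
Under Conditions (C.1)--(C.3), let $\V=E(\R\R^\top|\X)^{-1}$. The projection of $f\in\cH$ onto $\Lambda^\perp$ is $\bm C^\top\R$, where
\[
\bm C=\V\big\{\D f-E(\V|\U)^{-1}E(\V\D f|\U)\big\}.
\]
\end{theorem}

Substituting $e=\epsilon-E(\epsilon|\X)$ and using $E(e|\X,T)=0$ gives the original expressions
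\begin{align*}
\V^{-1}&=E(\bm w_T\bm w_T^\top\epsilon^2|\X)-E(\bm w_T\bm w_T^\top|\X)E(\epsilon|\X)^2,\\
\D f&=E(\bm w_Tf\epsilon|\X)-E(\bm w_Tf|\X)E(\epsilon|\X).
\end{align*}

\begin{corollary}\label{cor:eff}
Suppose in addition that $\bm g$ is differentiable and that the score for $\bm B$ is square integrable. The efficient score for the coefficient of $X_j$ in the $i$th index is
\[
\R^\top\V\big\{X_j\bm I-E(\V|\U)^{-1}E(\V X_j|\U)\big\}\,\partial_i\bm g(\U).
\]
\end{corollary}

For two treatments coded as $T=\pm1$, we have $\bm w_T=T/\pi_T(\X)$ and $\bm z_T=T/2$. The results above then become Corollaries 3.2 and 3.3 of \citet{LY}.

\section{Submodels and general outcome types}\label{s:sub}

Theorem~\ref{thm:main} concerns the space $\Lambda$ as it was specified above, and its proof does not depend on this section. We now show that the same answer is obtained from the model itself.

By a nuisance submodel we mean a family $\{P_\theta\}$, for real $\theta$ near zero, with $P_0=P$ and the following properties. Each $P_\theta$ satisfies \eqref{eq:model} with the same $\bm B_0$ and some $\bm g_\theta$, and gives $(\X,T)$ a law equivalent to its law under $P$. The family is differentiable in quadratic mean at zero with a score $s\in\cH$. Finally, as usual in conditional mean models, the mean can be differentiated under the integral sign:
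\begin{equation}\label{eq:reg}
\theta^{-1}\{\mu_\theta(\X,T)-\mu(\X,T)\}\to E(es|\X,T)\quad\text{in probability}.
\end{equation}
Let $\mathcal S$ be the set of scores of nuisance submodels.

A discrete outcome has no location score, so $\Lambda_{\bm g}$ is undefined, but $\mathcal S$ still makes sense. For such outcomes we replace (C.2) by a condition that involves no density.
\begin{enumerate}
\item[(C.2$'$)] $E(|e|\,|\X,T)$ is bounded away from zero.
\end{enumerate}
For binary $Y$, this says that the success probabilities are bounded away from $0$ and $1$.

\begin{theorem}\label{thm:sub}
Under Condition (C.1) and either (C.2) or (C.2$'$), $\mathcal S^\perp=\cN$. If (C.3) also holds, the projection onto $\mathcal S^\perp$ is given by the formula in Theorem~\ref{thm:proj}.
\end{theorem}

In particular, under (C.1) and (C.2), $\mathcal S$ and $\Lambda$ have the same closed linear span.

\section{Discussion}

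We have derived the valid estimating functions of the multiple index contrast model by testing against a few explicit scores. Variances enter only afterwards, when the efficient function is selected. The proof of Theorem~\ref{thm:main} relies on the identity $E(\R\bL^\top|\X)=\bm I$ and not on the particular form of $\lambda$, which is why it extends to discrete outcomes. It also makes no use of the linearity of the indices, so $\U$ may be any function of $\X$. The convergence theory for the iMAVE algorithms in \citet{LY} is a separate matter that we have not considered.

\bigskip
\begin{center}
{\large\bf Supplemental Materials}
\end{center}
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{a:main}

\paragraph{The operator $\D$ on $\Lambda$.}
If a locally absolutely continuous function on $\mathbb R$ and its derivative are both integrable, the derivative integrates to zero. Applied to $p_\epsilon$ and $e\,p_\epsilon$, this gives
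\begin{equation}\label{eq:lambda}
E(\lambda|\X,T)=0,\qquad E(\lambda e|\X,T)=1.
\end{equation}
The propensity scores cancel in \eqref{eq:RLD}, so that $\D s=\sum_t\bm\Omega_{\cdot t}E(es|\X,T=t)$. Hence, for any $\bm c(\X)$ and any $s\in\cH$,
\begin{equation}\label{eq:facts}
\D(\bm c^\top\bL)=\bm c,\qquad\qquad
\D s=\bm 0\iff s\in\Lambda_{\X}+\Lambda_\pi+\Lambda_\epsilon .
\end{equation}
The first statement follows from \eqref{eq:lambda} and $\sum_t\bm\Omega_{\cdot t}\bm z_t^\top=\bm I$. For the second, $\Lambda_{\X}+\Lambda_\pi$ consists of all functions of $(\X,T)$ in $\cH$, so the right side says that $s_2=s-E(s|\X,T)$ lies in $\Lambda_\epsilon$. Both sides therefore say that $E(es|\X,T)=E(\epsilon s_2|\X,T)$ does not depend on $T$. By \eqref{eq:facts}, $\D s$ is a function of $\U$ for every $s\in\Lambda$.

\paragraph{The inclusion $\cN\subset\Lambda^\perp$.}
The members of $\cN$ are the square integrable functions $f=\bm a(\X)^\top\R$ with $E(\bm a|\U)=\bm 0$. They have mean zero because $E(\R|\X,T)=\bm 0$. If $s\in\cH$ and $\D s=\bm h(\U)$, conditioning first on $\X$ and then on $\U$ gives
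\begin{equation}\label{eq:orth}
E(fs)=E\{\bm a^\top\bm h(\U)\}=0.
\end{equation}

\paragraph{The inclusion $\Lambda^\perp\subset\cN$.}
Let $f\in\Lambda^\perp$ and put $\bm a=E(f\bL|\X)$, which is integrable by the Cauchy--Schwarz inequality. Orthogonality of $f$ to $\bm h(\U)^\top\bL$ for all bounded $\bm h$ says that $E(\bm a|\U)=\bm 0$. Now take
\[
s=\frac{\sign(f-\bm a^\top\R)}{1+E(|\R|\,|\X)}.
\]
Then $|s|\le1$ and $|\D s|\le E(|\R s|\,|\X)\le1$, so all terms below are integrable. By \eqref{eq:facts}, the function $s-E(s)-(\D s)^\top\bL\in\cH$ is annihilated by $\D$ and thus belongs to $\Lambda$. Since $E(f)=0$,
\[
0=E(fs)-E\{f\,(\D s)^\top\bL\}=E(fs)-E(\bm a^\top\D s)=E\{(f-\bm a^\top\R)\,s\}.
\]
The last integrand is a positive multiple of $|f-\bm a^\top\R|$. Hence $f=\bm a^\top\R\in\cN$. \qed

\section{Proofs of Theorem \ref{thm:proj} and Corollary \ref{cor:eff}}\label{a:proj}

The matrix $E(\R\R^\top|\X)$ is finite by (C.3), and it is nonsingular because $E(\R\bL^\top|\X)=\bm I$. Expanding $E\{(s-\R^\top\V\D s)^2|\X\}\ge0$ gives
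\[
(\D s)^\top\V\,\D s\le E(s^2|\X),\qquad s\in\cH .
\]
Taking for $s$ the coordinates of $\bL$ shows that $\V$ is integrable. Taking $s=f$ shows that $|\V\D f|^2\le\operatorname{tr}(\V)E(f^2|\X)$, so $\V\D f$ is integrable too. Thus $\bm m(\U)=E(\V|\U)^{-1}E(\V\D f|\U)$ is well defined, and $\bm C=\V(\D f-\bm m)$ satisfies $E(\bm C|\U)=\bm 0$ and
\[
E\{(\bm C^\top\R)^2|\U\}=E\{(\D f)^\top\V\,\D f|\U\}-\bm m^\top E(\V|\U)\bm m\le E(f^2|\U).
\]
Therefore $\bm C^\top\R\in\cN$. Moreover $\D(f-\bm C^\top\R)=\D f-\V^{-1}\bm C=\bm m(\U)$, so $f-\bm C^\top\R$ is orthogonal to $\cN$ by \eqref{eq:orth}. This proves the theorem.

Differentiating $\log p_\epsilon\{Y-\bm z_T^\top\bm g(\bm B^\top\X),\X,T\}$ with respect to $B_{ji}$ at $\bm B_0$ gives the score $f=X_j\,\partial_i\bm g(\U)^\top\bL$. By \eqref{eq:facts}, $\D f=X_j\,\partial_i\bm g(\U)$, and the corollary follows. \qed

\section{Proof of Theorem \ref{thm:sub}}

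Under (C.2$'$), define $\bL$ by means of the bounded function
\[
\lambda=\frac{\sign(e)-E\{\sign(e)|\X,T\}}{E(|e|\,|\X,T)},
\]
which also satisfies \eqref{eq:lambda}. Section~\ref{a:proj} then applies without change, so in either case we only have to show that $\mathcal S^\perp=\cN$. The two inclusions in Section~\ref{a:main} used just the following properties of $\Lambda$, and we check them for $\mathcal S$.
\begin{enumerate}
\item[(a)] For each member $s$, $\D s$ is a function of $\U$.
\item[(b)] If $s\in\cH$ and $\bm c(\X)$ are bounded and $\D s+\bm c=\bm h(\U)$ for some $\bm h$, then $s+\bm c^\top\bL$ is a member.
\end{enumerate}

By \eqref{eq:reg} and (C.1), $\D s$ is the almost sure limit of $\{\bm g_\theta(\U)-\bm g(\U)\}/\theta$ along some sequence $\theta\to0$. This proves (a).

For (b), write $s_1=E(s|\X,T)$ and $s_2=s-s_1$. For small $\theta$,
\[
dQ_\theta=(1+\theta s_1)(1+\theta s_2)\,dP
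\]
defines probability laws equivalent to $P$. By boundedness, this family is differentiable in quadratic mean with score $s$. Its conditional mean is exactly $\mu+\theta E(es|\X,T)$, so its contrasts are $\bm g(\U)+\theta\D s$. This proves (b) when $\bm c=\bm 0$. Under (C.2$'$) the general case follows, because $s+\bm c^\top\bL$ is itself bounded.

Under (C.2), put $\delta=\bm c^\top\bm z_T$ and let $P_\theta$ be the law of $(\X,T,Y+\theta\delta)$ under $Q_\theta$. By \eqref{eq:lambda}, its conditional mean is exactly $\mu+\theta E\{e(s+\delta\lambda)|\X,T\}$, and its contrasts are $\bm g(\U)+\theta\bm h(\U)$. It remains to see that its score is $s+\delta\lambda=s+\bm c^\top\bL$.

Let $\nu$ be the product of the law of $(\X,T)$ and Lebesgue measure. Let $\varphi$ and $\varphi_\theta$ be the square roots of the $\nu$-densities of $P$ and $Q_\theta$. The function $\varphi$ is locally absolutely continuous in $y$ with derivative $-\lambda\varphi/2$, read as zero where $\varphi=0$. To see this, let $\eta\downarrow0$ in $(\varphi^2+\eta)^{1/2}$, whose derivative is dominated by $|\lambda|\varphi/2$. The shifts $(\tau_\theta\psi)(\bm x,t,y)=\psi\{\bm x,t,y-\theta\delta(\bm x,t)\}$ are isometries of $L^2(\nu)$. By continuity of translation and dominated convergence, $\tau_\theta\psi\to\psi$ for each $\psi\in L^2(\nu)$. The root density of $P_\theta$ is $\tau_\theta\varphi_\theta$, and
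\[
\frac{\tau_\theta\varphi_\theta-\varphi}{\theta}
=\tau_\theta\,\frac{\varphi_\theta-\varphi}{\theta}+\int_0^1\tau_{v\theta}\Big(\frac{\delta\lambda\varphi}{2}\Big)\,dv
\ \longrightarrow\ \frac12(s+\delta\lambda)\varphi
\]
in $L^2(\nu)$, as required. \qed

\end{document}
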